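# Zero-Error Learning along a Chain: Two Players Do Not Decide, Three Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless labeled data is split adversarially among $k$ players. They pass messages one way along a chain, and the last player must return a 0-error classifier from a given class. For some classes the communication need not grow with the data. We ask how the collection of such classes depends on $k$, and show that it changes exactly once. There is a class that two players learn by sending four examples, while three players need nearly linear communication. This refutes a reduction from $k$ players to two stated by Daumé, Phillips, Saha and Venkatasubramanian. In contrast, if three players can learn a class at cost $C$, then $k$ players can learn it at cost $k^3C^{O(1)}$. We also characterize the classes of bounded cost, for every $k$. All other classes need communication $\Omega(n/\log n)$ on $n$ examples, even with randomization.

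## 1 Introduction

The simplest way to learn from distributed data is to visit each node once, carrying a short message from one node to the next. Daumé, Phillips, Saha and Venkatasubramanian [1] introduced this *one-way chain* model for classification and found two behaviors in it. Thresholds, intervals and axis-aligned rectangles can be learned exactly with messages of constant size. Halfplanes need $\Omega(1/\varepsilon)$ communication for error $\varepsilon$.

This paper asks whether the length of the chain affects which behavior a class has. Section 6.1 of [1] states that a two-player 0-error protocol of cost $C$ always yields a $k$-player protocol of cost $O(Ck)$. The argument given there applies when a message identifies every classifier consistent with the sender's data. A protocol need not reveal that much, and we show that the general statement is false. A polynomial version becomes true when "two" is replaced by "three".

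| Hypothesis class | Example | Two-party | $k$-party, $k\ge3$ | Reference |
|---|---|---|---|---|
| $\rho,\tau$ finite | rectangles | $O(1)$ | $O(k^3)$ | Theorem 5.2 |
| $\nu,\rho$ finite, $\tau$ infinite | Section 5.1 | $O(1)$ | $\Omega(kn/\log n)$ | Theorems 2.1, 3.3, 5.1 |
| $\nu$ or $\rho$ infinite | halfplanes | $\Omega(n/\log n)$ | $\Omega(kn/\log n)$ | Theorem 2.1 |

*Table 1: One-way cost of 0-error learning when each sender has at most $n$ examples. Every class falls in exactly one line. Here $\nu$ is the VC-dimension, and $\rho,\tau$ are defined in Section 2.*

**Problem definition.** Let $\mathcal H$ be a nonempty class of functions $X\to\{+,-\}$. An *example* is a labeled point. A classifier *fits* an example if it labels it correctly, and *fails* it otherwise. A set of examples is *realizable* if some $h\in\mathcal H$ fits all of it.

Player $P_i$ holds a finite set $D_i$, and $D=\bigcup_iD_i$ is realizable. For $i=1,\dots,k-1$ in turn, $P_i$ sends one message to $P_{i+1}$. A message is a string of *symbols*, each a bit or an example that the sender holds or has received. The *cost* is the worst-case total number of symbols on all links. This way of counting follows [4].

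Player $P_k$ must output a *proper* classifier that fits $D$. Proper means that on each finite subset of $X$ it agrees with some member of $\mathcal H$. For finite $X$, and for the closed classes of [4], this is membership in $\mathcal H$. Our protocols are deterministic. Our lower bounds allow shared randomness and failure probability $1/3$.

**Technical contributions.** Section 2 defines two obstructions, rows and grids. Section 3 shows that, at finite VC-dimension, rows are the only obstruction for two players. The protocol uses a general summary lemma, proved in Section 4. Section 5 contains the two main results. It gives a class with wide grids and no wide rows, and then shows that no further obstruction appears for any number of players. The lower bounds are proved in Appendix A.

## 2 Forks, Rows and Grids

The last player is in difficulty when he must sacrifice one of two examples and does not know which is in the data.

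A **fork** is a tuple $(z,h,z',h')$ of two examples and two hypotheses in $\mathcal H$ for which there is a finite set $b$ of examples such that

$$h\text{ fits }b\cup\{z\},\qquad h'\text{ fits }b\cup\{z'\},\qquad b\cup\{z,z'\}\text{ is not realizable.}$$

We call $z$ the *first prong*, $z'$ the *second prong*, and $b$ a *context*. Necessarily $h$ fails $z'$ and $h'$ fails $z$. The reversed tuple $(z',h',z,h)$ is also a fork.

- A **row** of width $m$ is a list of $m$ forks in which the hypotheses of each fork fit both prongs of every other fork.
- A **half-row** of width $m$ is a list of $m$ forks in which the hypotheses of each fork fit the second prong of every other fork.
- A **grid** of width $m$ is a list of $m$ half-rows of width $m$ in which all hypotheses of each half-row fit all first prongs of every other half-row.

Let $\rho$ and $\tau$ be the suprema of the widths of rows and of grids in $\mathcal H$, taken to be $0$ if there are no forks. We prove the following in Appendix A.

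**Theorem 2.1.** *Let $m\ge2$. Suppose that either*

- *$k\ge2$ and $\mathcal H$ shatters $m$ points or has a row of width $m$, or*
- *$k\ge3$ and $\mathcal H$ has a grid of width $m$.*

*Then every $k$-player protocol has cost $\Omega(km/\log m)$. This holds on inputs where at most two senders have data, each has at most $m$ examples, and $P_k$ holds one context or nothing.*

These bounds transfer to $\varepsilon$-error, since $\varepsilon<1/|D|$ forces zero error. If minimal non-realizable sets have bounded size, every context can be shrunk to that size. Otherwise, pairing the elements of a minimal non-realizable set of size $N$ gives a row of width $\lfloor N/2\rfloor$ with contexts of size below $N$. So an obstruction of unbounded width always forces cost $\Omega\big(k/(\varepsilon\log(1/\varepsilon))\big)$ along a sequence $\varepsilon\to0$. At finite VC-dimension, this matches the sampling protocol of [1] up to logarithmic factors.

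## 3 *One-way* Two-Party Protocols

We describe the general protocols for finite $X$. Their costs do not depend on $|X|$, and Appendix B removes the restriction.

Let $\Delta\ge2$ bound the VC-dimension of the relation "$h$ fails $z$" in both directions, with hypotheses as sets of examples and with examples as sets of hypotheses. The first dimension equals $\nu$. The second is less than $2^{\nu+1}$ [9].

### 3.1 Algorithm Overview

The sender transmits a small set $W$ of her examples, arranged in a list. From the list, the receiver reconstructs a set $U$ of *candidates* that contains all of her data. He discards each candidate that contradicts what he knows, and tries to fit all the others. He can fail only if two candidates are the prongs of a fork whose hypotheses fit $W$. The sender chooses her message to exclude such forks.

### 3.2 Choice of Support Points

We will later need to exclude objects other than forks, so we work with abstract *items*. An item $c$ has a nonempty set $G(c)$ of hypotheses and a set $a(c)$ of examples. Items $c_1,\dots,c_m$, with repetition allowed, are *parallel* if every hypothesis in $G(c_i)$ fits $a(c_j)$ whenever $i\ne j$.

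**Lemma 3.1 (summary).** *Let $\mathcal C$ be a finite family of items with $|G(c)|,|a(c)|\le q$, no $m\ge2$ of which are parallel. There are numbers $K,s\le(\Delta mq)^{O(1)}$, depending only on $\Delta,m,q$, and a rule assigning a set of examples $U(\sigma)$ to each list $\sigma=(S_1,\dots,S_K)$ of sets of at most $s$ examples, such that:*

*(a) No $c\in\mathcal C$ has both $a(c)\subseteq U(\sigma)$ and all of $G(c)$ fitting $S_1\cup\dots\cup S_K$.*

*(b) For each realizable $E$ there is a list $\sigma$ of subsets of $E$ with $E\subseteq U(\sigma)$.*

We write $\mathrm{Summary}(\mathcal C,E)$ for a list as in (b). With one bit closing each set, it takes at most $K(s+1)$ symbols. The players fix the rule for every $\mathcal C$ in advance.

### 3.3 The Algorithm

The last player proceeds in the same way in all of our general protocols.

**Lemma 3.2 (decoding).** *Suppose $P_k$ knows sets $W\subseteq D$ and $U\supseteq D_1\cup\dots\cup D_{k-1}$. Suppose no fork has both prongs in $U$ and both hypotheses fitting $W$. Then $P_k$ can find $h\in\mathcal H$ that fits $D$.*

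*Proof.* Put $F=W\cup D_k$ and $U'=\{z\in U: F\cup\{z\}\text{ is realizable}\}$. Then $D\subseteq F\cup U'$, so it suffices to show that $F\cup U'$ is realizable.

If it is not, take a minimal $M\subseteq U'$ with $F\cup M$ not realizable. We have $|M|\ge2$, by the realizability of $F$ and the definition of $U'$. Choose distinct $z,z'\in M$ and put $b=F\cup(M\setminus\{z,z'\})$. By minimality, some $h$ fits $b\cup\{z\}$ and some $h'$ fits $b\cup\{z'\}$. Then $(z,h,z',h')$ is a fork of the excluded kind. ∎

Let $\mathcal C_{\rm row}$ be the family of all forks, with $G=\{h,h'\}$ and $a=\{z,z'\}$. Player $P_1$ sends $\sigma=\mathrm{Summary}(\mathcal C_{\rm row},D_1)$, and $P_2$ decodes.

**Theorem 3.3.** *Two players can learn $\mathcal H$ at bounded cost if and only if $\nu$ and $\rho$ are finite. In that case cost $(\Delta(\rho+2))^{O(1)}$ suffices.*

*Proof.* Necessity is Theorem 2.1. Parallel items of $\mathcal C_{\rm row}$ form a row, so Lemma 3.1 applies with $m=\rho+2$ and $q=2$. Let $W$ be the set of examples in $\sigma$ and let $U=U(\sigma)$. Parts (a) and (b) give the hypotheses of Lemma 3.2. ∎

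### 3.4 Specific Hypothesis Classes

**Thresholds, intervals and rectangles.** With the inside label fixed and the empty set allowed, the positive regions of these classes are closed under intersection.

**Lemma 3.4.** *If $\mathcal H$ is intersection-closed, then $\rho,\tau\le\nu+1$.*

*Proof.* Suppose there are $m$ points and $m$ hypotheses, the $i$th hypothesis being negative on the $i$th point and positive on the others. Their intersections shatter $m-1$ of the points, so $m\le\nu+1$.

Every fork has a positive prong, since otherwise $h\cap h'$ would fit $b\cup\{z,z'\}$. In a row, take from each fork a positive prong and the hypothesis that fails it. This gives the configuration above. In a grid, either some half-row has only positive second prongs, or every half-row has a positive first prong. Both cases give the configuration. ∎

**Halfplanes.** Take $m$ disjoint edges of a convex $2m$-gon. For each edge, let the prongs be its endpoints, labeled negative, and let the context be its midpoint, labeled positive. A line can cut the midpoint and either endpoint away from all other vertices. Hence $\rho=\infty$. This is essentially the construction in Appendix A of [1].

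**Rectangles with unknown inside label.** Section 3.1 of [1] also lets the receiver infer which label lies inside the rectangle. This cannot be done at bounded cost.

**Lemma 3.5.** *The class of axis-aligned rectangles in $\mathbb R^2$ together with their complements has $\rho=\infty$.*

*Proof.* Put $N=m+1$. For $i\le m$, let $p_i=(i,N-i)$ and $R_i=[-N,i]\times[-N,N-i]$. The rectangle $R_i$ contains every $-p_j$, and contains $p_j$ only for $j=i$.

Let $h_i$ be positive exactly on $R_i$, and let $h_i'$ be negative exactly on $-R_i$. Take $z_i=(-p_i,+)$ and $z_i'=(p_i,-)$. The context consists of the corners $(-N,N-i)$ and $(i,-N)$, labeled positive, and their reflections through the origin, labeled negative. Both hypotheses fit the context and all prongs of index $j\ne i$.

A rectangle containing the two positive corners contains $p_i$. A rectangle containing the two negative corners contains $-p_i$. So these are forks, and they form a row. ∎

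## 4 Analysis of Summary

We use the minimax theorem and three standard facts about a finite range space of VC-dimension at most $d$, where $d\ge1$. Fix a distribution on its points and $\delta\le1/2$.

- The ranges have at most $(t+1)^d$ traces on any $t$ points [8].
- Some $O((d/\delta)\log(d/\delta))$ points of the support meet every range of measure at least $\delta$. They form a *$\delta$-net* [7].
- For any $K$ above a bound $O((d/\delta^2)\log(d/\delta))$, some list of $K$ points of the support estimates the measure of every range to within $\delta$. It is a *$\delta$-approximation* [8].

For a list $g$ of hypotheses, let $\mathrm{Fail}(g)$ be the set of examples failed by at least one of them. Let $\mathcal C,m,q$ be as in Lemma 3.1.

### 4.1 Structural Analysis

We first show that a few hypotheses consistent with a set $S$ rule out every item that $S$ leaves possible.

**Lemma 4.1.** *There is $L\le(\Delta mq)^{O(1)}$ with the following property. For each realizable $S$ there is a list $g_S$ of $L$ hypotheses fitting $S$, such that $\mathrm{Fail}(g_S)$ meets $a(c)$ for every $c\in\mathcal C$ whose hypotheses all fit $S$.*

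*Proof.* Let $V$ be the set of hypotheses that fit $S$, and let $\mathcal C_S=\{c\in\mathcal C:G(c)\subseteq V\}$. If $\mathcal C_S$ is empty, any list from $V$ works.

Otherwise, let $\pi$ be any distribution on $\mathcal C_S$, and draw $c_1,\dots,c_m$ independently from it. They are never parallel. By a union bound and symmetry, with probability at least $1/m^2$ some member of $G(c_1)$ fails an example of $a(c_2)$. Fix the best $c_1$, and then the best member of $G(c_1)$. This is a hypothesis in $V$ that fails some example of $a(c)$ with probability at least $1/(m^2q)$ over $c\sim\pi$.

By minimax, there is a distribution $\lambda$ on $V$ such that, for every $c\in\mathcal C_S$, a hypothesis drawn from $\lambda$ fails some example of $a(c)$ with probability at least $1/(m^2q)$. Each such $a(c)$ therefore contains a single example that is failed with probability at least $\eta=1/(mq)^2$.

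Let $g_S$ be an $\eta$-net for $\lambda$ and the ranges $\{h:h\text{ fails }z\}$. These ranges have VC-dimension at most $\Delta$. Repeat entries to reach a common length $L$. ∎

### 4.2 Covering the Sender's Data

*Proof of Lemma 3.1.* Fix $g_S$ for each realizable $S$, and choose it arbitrarily for other $S$. Put $\delta=1/(3q)$ and define

$$U(\sigma)=\{z:\ z\in\mathrm{Fail}(g_{S_i})\text{ for at most }2\delta K\text{ indices }i\}.$$

For (a), suppose all of $G(c)$ fits every $S_i$. By Lemma 4.1, $a(c)$ meets $\mathrm{Fail}(g_{S_i})$ for every $i$. So some example of $a(c)$ lies in at least $K/q>2\delta K$ of these sets, and it is not in $U(\sigma)$.

For (b), consider the relation $z\in\mathrm{Fail}(g)$ between examples and lists of length $L$. It has at most $(t+1)^{\Delta L}$ traces on $t$ examples, and at most $(tL+1)^\Delta$ traces on $t$ lists. Its VC-dimension in both directions is therefore $(\Delta L)^{O(1)}$. Let $s$ be the size bound for a $\delta$-net of examples, and $K$ the size bound for a $\delta$-approximation by lists. Both are $(\Delta mq)^{O(1)}$.

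We may assume $E\neq\emptyset$. Given any distribution on $E$, take a $\delta$-net $S\subseteq E$ of size at most $s$. The range $\mathrm{Fail}(g_S)$ misses $S$, so it has measure less than $\delta$. By minimax, there is a distribution on subsets $S\subseteq E$ of size at most $s$ such that

$$\Pr_S[z\in\mathrm{Fail}(g_S)]\le\delta\qquad\text{for every }z\in E.$$

Let $\sigma=(S_1,\dots,S_K)$ be a $\delta$-approximation of this distribution. Each $z\in E$ lies in at most $2\delta K$ of the sets $\mathrm{Fail}(g_{S_i})$. Hence $E\subseteq U(\sigma)$. ∎

## 5 *Multiparty*

### 5.1 Three Players Are Harder than Two

Consider a domain of points $x_{p,j}$ and $y_{p,j}$, for integers $p,j\ge1$. We call $p$ the *level* of the point. The class $\mathcal H_0$ has a hypothesis $h_{i,t}$ for each $i\ge1$ and $t\ge0$:

$$h_{i,t}(x_{p,j})=+\iff p=i\text{ and }j\le t,$$
$$h_{i,t}(y_{p,j})=+\iff p>i,\ \text{ or }\ p=i\text{ and }t=2j-1.$$

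In the two-player protocol, $P_1$ sends those of the following examples that exist:

1. her positive $x$-example with the largest $j$;
2. a positive $y$-example of least level;
3. a negative $y$-example of greatest level $\ell$, where $\ell=0$ if there is none;
4. her negative $x$-example of level $\ell$ with the least $j$.

Let $V$ be the set of hypotheses that fit the message and $D_2$. Player $P_2$ takes the least $i$ for which some $h_{i,t}$ is in $V$. If $i=\ell$ and an even $t$ is available, he takes the least even $t$. Otherwise he takes the least available $t$. He outputs $h_{i,t}$.

**Theorem 5.1.** *Two players can learn $\mathcal H_0$ with 0 error by sending four examples. Three players with at most $n$ examples each need cost $\Omega(n/\log n)$.*

*Proof.* Let $h_{i^*,t^*}$ fit $D$. Then $\ell\le i\le i^*$.

*Case $i<i^*$.* There is no positive $x$-example in $D$, since otherwise $P_2$ would know one and it would force $i=i^*$. Every positive $y$-example has level at least $i^*>i$. Every negative $y$-example has level at most $i$: for $D_1$ because $\ell\le i$, and for $D_2$ by the choice of $i$. So $h_{i,0}$ fits $D$, and it is the output.

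*Case $i=i^*$.* The output agrees with $h_{i^*,t^*}$ outside level $i$, so only the examples of $D_1$ in level $i$ need checking. The positive $x$-examples are fit because of item 1. There is at most one positive $y$-example in this level, and it was sent as item 2. For the negative examples there are two possibilities.

- If $i>\ell$, then $D_1$ has no negative $y$-example in level $i$. Also $t\le t^*$, so its negative $x$-examples are fit.
- If $i=\ell$, the negative $x$-examples are fit because of item 4. If $t$ is even, all negative $y$-examples of level $i$ are fit. If $t$ is odd, then no even value is available. An even value between two available odd values would itself be available, so $t$ is the only available value and $t=t^*$.

This proves the upper bound.

For the lower bound, define a fork for each $i,j\le n$ by

$$z_{ij}=(x_{i,2j},-),\quad h=h_{i,2j-1},\qquad z'_{ij}=(y_{i,j},-),\quad h'=h_{i,2j},$$

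with context $\{(x_{i,2j-1},+)\}$. The context forces level $i$ and $t\ge2j-1$. Then $z_{ij}$ forces $t=2j-1$, which $z'_{ij}$ forbids.

Both hypotheses fit $z'_{ij'}$ for every $j'\ne j$, so the forks with a fixed $i$ form a half-row. They also fit $z_{i'j'}$ for every $i'\ne i$, so the half-rows form a grid of width $n$. Theorem 2.1 applies. ∎

### 5.2 From Three Players to $k$

Lemma 3.2 shows that a failure of decoding can always be blamed on two examples. These belong to at most two senders. It is therefore enough for each sender to exclude forks within her own candidates, and forks between her candidates and those of each earlier sender.

Suppose $\mathcal H$ has no row and no grid of width $m\ge2$. Let $\mathcal C_{\rm lead}$ be the family of half-rows of width $m$. For such an item, $G$ consists of all its hypotheses and $a$ consists of its first prongs.

> **Algorithm ChainSummaries.** Each $P_j$ with $j<k$ forwards all she has received and appends:
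>
> 1. $\sigma_{jj}=\mathrm{Summary}(\mathcal C_{\rm row},D_j)$;
> 2. $\sigma_j=\mathrm{Summary}(\mathcal C_{\rm lead},D_j)$;
> 3. $\sigma_{ij}=\mathrm{Summary}(\mathcal C_i,D_j)$ for each $i<j$.
>
> Here $\mathcal C_i$ is the family of forks $(z,h,z',h')$ such that $z\in U(\sigma_i)$ and $h,h'$ fit the examples of $\sigma_i$. For these items, $G=\{h,h'\}$ and $a=\{z'\}$.
>
> Player $P_k$ lets $W$ be the set of all examples received. He sets $U_j=U(\sigma_j)\cap\bigcap_{i\le j}U(\sigma_{ij})$ and decodes with $U=\bigcup_{j<k}U_j$.

The family $\mathcal C_i$ is determined by $\sigma_i$, so every later player knows it.

**Theorem 5.2.** *For each $k\ge3$, $k$ players can learn $\mathcal H$ at bounded cost if and only if $\rho$ and $\tau$ are finite. In that case cost $k^3(\rho+\tau+2)^{O(1)}$ suffices for all $k\geq 2$.*

*Proof.* Necessity is Theorem 2.1. For sufficiency, put $m=\max(\rho,\tau)+2$.

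*We may take $\Delta=2m^2$.* Two oppositely labeled copies of a point, with a hypothesis fitting each, form a fork with empty context. So we obtain a grid from any examples $z_{ij}$ and hypotheses $h_{ij},h'_{ij}$, for $i,j\le m$, in which $z_{ij}$ is fit exactly by $h_{ij}$ and by the hypotheses whose first index is not $i$. The second prong is $z_{ij}$ with its label reversed. This pattern exists if $m^2$ examples are shattered by hypotheses, or if $2m^2$ hypotheses are shattered by examples. Hence neither happens.

*The summaries exist.* Take $q=2m$. Any $m$ parallel items of $\mathcal C_{\rm row}$ would form a row, and any $m$ parallel items of $\mathcal C_{\rm lead}$ would form a grid. Any $m$ parallel items of $\mathcal C_i$ would form a half-row with first prongs in $U(\sigma_i)$ and hypotheses fitting the examples of $\sigma_i$. Lemma 3.1(a), applied to $\sigma_i$, excludes this. So Lemma 3.1 applies in all three steps.

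*Decoding succeeds.* By Lemma 3.1(b), $D_j\subseteq U_j$. Suppose a fork has both prongs in $U$ and both hypotheses fitting $W$. After reversing it if necessary, $z\in U_i$ and $z'\in U_j$ with $i\le j$.

- If $i=j$, both prongs are in $U(\sigma_{jj})$, contradicting Lemma 3.1(a) for $\sigma_{jj}$.
- If $i<j$, the fork belongs to $\mathcal C_i$ and $z'\in U(\sigma_{ij})$, contradicting Lemma 3.1(a) for $\sigma_{ij}$.

So Lemma 3.2 applies.

*Cost.* There are $O(k^2)$ summaries of $m^{O(1)}$ symbols each, and each crosses fewer than $k$ links. ∎

This gives a valid replacement for the reduction in [1].

**Theorem 5.3.** *If $\mathcal H$ has a three-player protocol of cost $C\ge2$, possibly randomized, then for every $k$ it has a deterministic $k$-player protocol of cost $k^3C^{O(1)}$. The exponent is an absolute constant.*

*Proof.* Theorem 2.1 gives $\rho,\tau=O(C\log C)$. Apply Theorem 5.2. ∎

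## 6 Discussion

### 6.1 Comparison with Related Approaches

Earlier positive results on exact one-way learning give sufficient conditions. These include the geometric classes of [1] and the intersection-closed classes treated by Balcan, Blum, Fine and Mansour [3]. For such classes the earlier protocols are cheaper than ours, with cost linear in $k$. Theorems 3.3 and 5.2 give conditions that are also necessary.

The closest precedent we know for Theorem 5.1 is also in [3]. Two parties can learn parities on $d$ bits improperly with $O(d)$ bits, by a method that does not extend to more parties. There at most a factor of $d$ is at stake. Our separation is for proper learning, and is between constant and nearly linear in the data size.

With two-way communication, boosting gives improper protocols of cost $O(\nu\log(1/\varepsilon))$ [2, 3]. Near-optimal bit bounds for halfspaces appear in [5]. Kane, Livni, Moran and Yehudayoff [4] proved that a closed class is properly learnable with polylogarithmic two-way communication exactly when its VC-dimension and coVC-dimension are finite. Both rectangles and halfplanes satisfy this condition, so it does not decide the one-way question.

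Several ideas in our proofs come from elsewhere. The use of minimax followed by dual sampling in Section 4.2 is the sample compression argument of Moran and Yehudayoff [6]. Keeping the examples supported by a large majority follows the proper learner of [4]. The use of minimax followed by a net in Lemma 4.1 resembles the argument of [10] for dominating sets in tournaments. The row lower bound is the indexing reduction of [1]. The grid lower bound is a round elimination argument in the style of [11, 12], for a problem close to one-way pointer jumping [13].

### 6.2 Future Extensions

**Dependence on $k$.** We do not know whether the factor $k^3$ in Theorem 5.3 can be lowered to $k$. The protocol keeps one summary for every pair of senders, and we have no method for merging them.

**Computation.** The general protocols solve games over the whole class and are not claimed to be computationally efficient. It would be useful to know when summaries can be found with a consistency oracle alone.

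## Appendix A: Lower Bounds for One-Way Protocols

We use the following standard fact.

**Claim A.1.** *Let $Y_1,\dots,Y_m$ be i.i.d. and independent of $R$. Let $M$ be a function of $(R,Y_1,\dots,Y_m)$ with at most $2^\beta$ values. Let $I\in[m]$ be uniform and independent of all these. Then $(R,I,M,Y_I)$ is within total variation distance $\sqrt{\beta/m}$ of $(R,I,M,Y')$, where $Y'$ is a fresh copy of $Y_1$.*

*Proof.* By independence, the mutual informations between $Y_i$ and $M$ given $R$ sum to at most $\beta$. Average over $i$ and apply Pinsker's inequality. ∎

*Proof of Theorem 2.1.* Take a protocol of cost $C$. In each case we define a distribution on realizable inputs, and fix the shared randomness so that the protocol succeeds on it with probability at least $2/3$.

Messages use at most $N=2m^2+2$ different symbols. Among any $k/4$ or more links, one has expected length at most $4C/k$. To *cut* that link is to truncate its message after $80C/k$ symbols. By Markov's inequality, this changes the execution with probability at most $1/20$. The cut message has at most $2^\beta$ values, where

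$$\beta=(80C/k)\log_2(N+1).$$

Players act in any fixed way on messages for which the protocol is undefined. It suffices to prove $\beta=\Omega(m)$.

**Rows and shattered sets.** Let $u_1,\dots,u_m$ be uniform bits and $I$ a uniform index. For a row, $P_1$ holds $z_i$ if $u_i=0$ and $z_i'$ if $u_i=1$. Player $P_k$ holds the context of fork $I$, and the others hold nothing. One of the hypotheses of fork $I$ fits this input. A correct proper output fits exactly one prong of fork $I$, and so reveals $u_I$.

For a shattered set, $P_1$ holds its points labeled according to $u$, and everyone else holds nothing. A correct output again reveals $u_I$.

Cut one link. The guess for $u_I$ is then a function of $I$ and the cut message. Claim A.1 gives

$$\tfrac23-\tfrac1{20}\le\tfrac12+\sqrt{\beta/m}.$$

**Grids.** Index the forks by $(i,j)$, where $i$ names the half-row. Draw independent uniform pairs $Y_i=(c_i,u_i)\in[m]\times\{0,1\}$ and a uniform index $I$. Write $(J,u)=Y_I$. Draw $v\in\{0,1\}^m$ uniformly subject to $v_J=u$. Put $p=\lceil k/2\rceil$, and assign the data as follows:

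- $P_1$ holds $z_{i,c_i}$ for every $i$ with $u_i=0$;
- $P_p$ holds $z'_{I,j}$ for every $j$ with $v_j=1$;
- $P_k$ holds the context of fork $(I,J)$;
- the other players hold nothing.

By the definition of a grid, $h_{IJ}$ fits this input if $u=0$, and $h'_{IJ}$ fits it if $u=1$. A correct proper output, together with $(I,J)$, reveals $u$.

There are at least $k/4$ links on each side of $P_p$. Cut one on each side, and call the cut messages $M$ and $M'$. Then $M$ is a function of $Y_1,\dots,Y_m$, and $M'$ is a function of $(I,M,v)$. The guess for $u$ is a function of $(I,J,M')$.

Now replace $(J,u)$ by a uniform pair independent of $(I,M)$, and generate $v$, $M'$ and the guess as before. By Claim A.1, the probability of a correct guess changes by at most $\sqrt{\beta/m}$.

In the new experiment, $v$, $J$ and $(I,M)$ are mutually independent, $v$ and $J$ are uniform, and $u=v_J$. Apply Claim A.1 again, to the bits of $v$, with $R=(I,M)$, message $M'$ and index $J$. The guess is correct with probability at most $1/2+\sqrt{\beta/m}$. Therefore

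$$\tfrac23-\tfrac2{20}\le\tfrac12+2\sqrt{\beta/m}.$$

In every case $\beta\ge m/900$, so $C=\Omega(km/\log m)$. ∎

## Appendix B: Infinite Domains

A row, grid or shattered set in the restriction of $\mathcal H$ to a finite $X'\subseteq X$ lifts to one in $\mathcal H$. So all finite restrictions have protocols with the same $K$, $s$ and message format.

A protocol of this format on $X$ is a table with two kinds of entries:

- for each sender, finite data set and incoming message, the list of subsets of her data that she appends;
- for each $D_k$, incoming message and $x\in X$, the output label at $x$.

Each entry has finitely many possible values. The space of tables is therefore compact, by Tychonoff's theorem.

We impose two kinds of requirements. On each realizable input, the output must fit $D$. For each $D_k$, incoming message and finite subset of $X$, the output must agree on that subset with a member of $\mathcal H$. Each requirement depends on finitely many entries, so it defines a closed set of tables.

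Any finite collection of requirements mentions only a finite $X'$. The protocol for $X'$ satisfies them, once we let it output a fixed hypothesis in situations that no realizable input produces. By compactness, one table satisfies all the requirements. Hence Theorems 3.3, 5.2 and 5.3 hold on every domain. ∎
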